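# A Lower Bound of 0.1304(1−d) on the Capacity of the Binary Deletion Channel via Long Runs Separated by Random Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high deletion probability $d$, the strongest achievable rates for the binary deletion channel have come from inputs with independent run lengths. We study inputs in which long runs alternate with short fillers, some of which are bursts of random bits. We derive an achievable rate that aligns only the long runs with the output, and we evaluate it for an explicit input with seven fillers. The capacity in bits satisfies $C(d)\ge0.1304(1-d)$ for every $0<d<1$, compared with the coefficient $0.1221$ of Rubinstein and Con. For $d\ge0.8$ we add $0.07(1-d)^2+0.032(1-d)^3$. This improves the bounds of Khodaiemehr, Feng, and Duman at $d=0.80$, $0.85$, $0.90$, and $0.95$, by $0.4\%$ to more than $5\%$. For $d\le0.75$ the known bounds remain larger. The numerical part of the proof consists of short explicit sums.

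## I. Introduction

The binary deletion channel drops each input bit independently with probability $d$ and delivers the remaining bits without their positions. By Dobrushin's theorem [1], its capacity is

$$C(d)=\lim_{n\to\infty}\frac1n\max_{p_{X^n}}I(X^n;Y).\tag{1}$$

The ratio $C(d)/(1-d)$ is nonincreasing [2], and its limit as $d\to1$ is the largest $c$ such that $C(d)\ge c(1-d)$ for all $d$ [3]. This constant is unknown. Soysal [4] proved that it is at most $1/4$, and the upper bounds of Papailiopoulos [5] show that it is below $0.2218$.

Drinea and Mitzenmacher [6] obtained lower bounds from inputs with independent run lengths, by recording which input runs form each output run. Mitzenmacher and Drinea [7] combined this with a simulation of the Poisson repeat channel to prove $C(d)\ge0.1185(1-d)$. Rubinstein and Con [8] raised the coefficient to $0.1221$. Kirsch and Drinea [9] and Venkataramanan, Tatikonda, and Ramchandran [10] recovered part of the rate that is lost by recording the alignment.

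The closest work is that of Khodaiemehr, Feng, and Duman [11]. They extended the bound of [10] to every run-length law with finite support, and optimized both it and the bound of [6]. Their values are the largest tabulated ones at $d=0.80$, $0.85$, $0.90$, and $0.95$. The computer-assisted lower bounds of [5] are stronger at intermediate $d$. They include a bound proportional to $1-d$, whose coefficient is below $0.1293$ because the best lower bound of [5] at $d=0.9$ is below $0.01293$. Aghajan and Duman [12] subsequently improved the passage from the Poisson channel to a fixed $d$, by a factor that tends to one as $d\to1$.

This paper leaves the class of independent run lengths and makes three contributions.

1. *A functional for anchored inputs.* Long runs, called anchors, are separated by fillers from an arbitrary finite list. Theorem 1 gives an achievable rate that does not require the alignment inside a filler. A filler may therefore contain arbitrarily many short runs.
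2. *A larger coefficient.* An explicit input gives $C(d)\ge0.1304(1-d)$ for all $d$ (Theorem 2). This exceeds the coefficients of [5], [7], and [8].
3. *A gain at fixed $d$.* The randomness used to simulate a Poisson channel can itself carry information. We bound this information for $d\ge0.8$ (Proposition 3), and so improve all four values of [11] in that range.

Several ingredients are known. Poisson simulation and geometric run lengths on a lattice come from [7]. Auxiliary alignment variables are used in [6], [9]–[11]. Bounding mutual information through an auxiliary backward channel is standard [13]. Long runs serve as separators in explicit deletion codes [14], and inputs with hidden states appear in [5].

Section II defines the inputs, and Section III proves the functional. Section IV evaluates it, and Section V states the resulting bounds. Sections VI and VII contain open problems and the conclusion.

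## II. Model and Anchored Inputs

The capacity $C(d)$ is in bits. From here on, all other information quantities are in nats. Let $0<d<1$ and $\bar d=1-d$. We write $\mathrm{Poi}(a)$ for a Poisson variable with mean $a$, $\mathsf p_a(k)$ for its law, and $\mathsf h(a)$ for its entropy.

### A. Anchored inputs

A *waveform* is a piecewise constant function $x:[0,\ell]\to[0,1]$. To *sample* it at rate $r$, take a Poisson process of rate $r$ on $[0,\ell]$. Mark a point at time $t$ by $1$ with probability $x(t)$ and by $0$ otherwise, independently, and read the marks in order.

A *filler* $f$ consists of a waveform of duration $\ell_f\ge0$, a bit $b_f$, and an *allowance* $s_f\ge0$. It is *closed* if $b_f=0$ and *open* if $b_f=1$.

**Definition 1 (Anchored input).** Let $F_1,\dots,F_{N-1}$ be i.i.d. with a law $\pi$ on a finite set of fillers, with positive mass on some open filler. Independently, let $Z_1,\dots,Z_N$ be i.i.d. integers with $Z_i>2\max_fs_f$ and $\mathbb EZ_i^2<\infty$. Form the waveform

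$$\text{anchor }1,\ F_1,\ \text{anchor }2,\ \dots,\ F_{N-1},\ \text{anchor }N.$$

Anchor $i$ has the constant value $c_i$, where $c_1=0$ and $c_{i+1}=c_i\oplus b_{F_i}$. Its duration is $Z_i$ minus the allowances of the adjacent fillers. The waveform $x$ of $F_i$ is replaced by $1-x$ when $c_i=1$. The channel input $X$ is obtained by sampling the whole waveform at rate $1/\bar d$.

Let $B=((Z_i),(F_i))$, and let $\Pi$ be the marked Poisson process that produces $X$. Given $B$, the surviving and the deleted points of $\Pi$ form independent Poisson processes. In particular, the channel output $Y$ is a sample of the waveform at rate one, whatever the value of $d$.

### B. Cores and clusters

The output of $F_i$ is always written relative to $c_i$, so that the preceding anchor has value $0$ and the following anchor has value $b_{F_i}$.

**Definition 2.** A closed filler *vanishes* if its output contains no $1$. In all other cases a filler is *visible*. From the output of a visible filler $f$, remove the longest prefix of $0$s and then the longest suffix of symbols $b_f$. The two removed lengths are the *spills*, and the remaining word is the *core*. A *cluster* is a maximal sequence of anchors joined by vanished fillers.

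The survivors of a cluster and the two adjacent spills form a constant word, which may be empty. List the lengths of these words and the run lengths of the cores in their order of occurrence, and call the list $Y^+$. Successive entries correspond to alternating symbols, starting with $0$, so $Y^+$ determines $Y$. The *parse* $T$ is $Y^+$ with each entry marked either as a core run or as a cluster with a stated number of anchors.

Let $\epsilon_f$ be the probability that $f$ vanishes, and put

$$\epsilon=\sum_f\pi_f\epsilon_f,\qquad\omega_f=\frac{\pi_f}{1-\epsilon}.$$

Then $\sum_f\omega_f(1-\epsilon_f)=1$, and $\omega_f$ is the long-run number of fillers $f$ per cluster.

A *typical cluster* has $j\ge1$ anchors with probability $(1-\epsilon)\epsilon^{j-1}$. Its inner fillers are conditioned to vanish, its two bounding fillers are conditioned to be visible, and these fillers and the $Z_i$ are independent. Let $A$ be the sum of its $Z_i$, and let $K$ be its entry in $Y^+$.

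Write $N'=(1-\epsilon)N$. Away from the ends, $j$ given consecutive anchors form a cluster with probability $(1-\epsilon)^2\epsilon^{j-1}$, and there are $N-j-1$ such positions. Hence, for every function $\psi$ of a cluster with $|\psi|=O((A+K)^2)$,

$$\mathbb E\sum_{\text{clusters}}\psi=N'\,\mathbb E\psi(\text{typical cluster})+O(1).\tag{2}$$

The expected duration of the waveform is $N'\tau+O(1)$, where

$$\tau=\mathbb EA+\sum_f\omega_f(\ell_f-2s_f).\tag{3}$$

**Lemma 1 (Simulation).** We have $\limsup_{N\to\infty}I(X;Y)/N'\le\tau C(d)\ln2/\bar d$.

*Proof.* Fix $\kappa>0$. By (1), there is $M_\kappa$ such that every input of length $n$ has mutual information at most $n(C(d)\ln2+\kappa)+M_\kappa$. Conditioning on the length $|X|$ gives

$$I(X;Y)\le H(|X|)+(C(d)\ln2+\kappa)\mathbb E|X|+M_\kappa .$$

Here $\mathbb E|X|=N'\tau/\bar d+O(1)$, so $H(|X|)=O(\ln N)$. Let $N\to\infty$ and then $\kappa\to0$. ∎

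### C. Poisson estimates

We use Theorem 2 of Adell, Lekuona, and Yu [15] with $m=3$. For $a>0$ it states

$$-r(a)\le\mathsf h(a)-\tfrac12\ln(2\pi ea)-u(a)\le0,$$

where

$$u(a)=-\frac1{12a}-\frac1{24a^2}+\frac{103}{180a^3}+\frac{13}{40a^4}+\frac1{210a^5},\qquad r(a)=\frac5{a^3}+\frac{35}{2a^4}+\frac{17}{5a^5}+\frac1{42a^6}.$$

In particular,

$$\mathsf h(a)\ge\tfrac12\ln(2\pi ea)-\frac{0.1497}a\qquad(a\ge10),\tag{4}$$

$$\mathsf h(a)\le\tfrac12\ln(2\pi ea)-\frac1{12a}+10^{-4}\qquad(a\ge12).\tag{5}$$

**Lemma 2 (Shifted mean).** Let $a\ge6$, $y\ge-2$, and $\chi(y)=e^{-y}-1+y-y^2/2$. Then $0\le\mathsf h'(a)\le1/a$ and

$$\mathbb E\ln\mathsf p_a(\mathrm{Poi}(a+y))\ge-\mathsf h(a)-\mathsf h'(a)y-\frac{y^2}{2a+1}-\frac{\chi(y)}{(a+1/2)^2}.$$

*Proof.* Let $G(x)=\mathbb E\ln(\mathrm{Poi}(x)!)$, so that $\mathsf h(a)=a-a\ln a+G(a)$. Differentiating a Poisson expectation in its mean replaces the integrand by its forward difference. With $n=\mathrm{Poi}(a)$, this gives

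$$\mathsf h'(a)=\mathbb E\ln\frac{n+1}a=\mathbb E\Big[\frac na\ln\frac na\Big].$$

Jensen's inequality gives both bounds on $\mathsf h'$. With $n=\mathrm{Poi}(x)$ and $x\ge1$,

$$G''(x)=\mathbb E\ln\frac{n+2}{n+1}\le\frac12\mathbb E\Big[\frac1{n+1}+\frac1{n+2}\Big]\le\frac1x-\frac1{2x^2}\le\frac1{x+1/2}.$$

Put $b=a+1/2$. For $b+y\ge2$, the function $1/(b+y)$ is concave in $e^{-y}$. Its tangent at $y=0$ yields

$$G''(a+y)\le\frac1b+\frac{e^{-y}-1}{b^2}.$$

Integrating twice, $G(a+y)\le G(a)+G'(a)y+y^2/(2b)+\chi(y)/b^2$. The expectation in the statement equals $(a+y)\ln a-a-G(a+y)$, and the claim follows. ∎

**Lemma 3 (Information from an estimate).** Let $n=\mathrm{Poi}(\lambda)$ with $\lambda\ge10$. Suppose that $\mathbb E(n-\hat n(U))^2\le\lambda(1-t)$ for some function $\hat n$ of a discrete variable $U$, where $0\le t\le0.2$. Then

$$I(n;U)\ge\frac t2+\frac{t^2}4-\frac{0.15}\lambda .$$

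*Proof.* Let $\sigma^2=\lambda(1-t)\ge0.8\lambda$. By Poisson summation, for every real $\mu$,

$$\sum_{i\in\mathbb Z}e^{-(i-\mu)^2/2\sigma^2}\le\sqrt{2\pi\sigma^2}\,\big(1+3e^{-2\pi^2\sigma^2}\big).$$

Cross-entropy with the discrete Gaussian centred at $\hat n(U)$ therefore gives $H(n\mid U)\le\frac12\ln(2\pi e\sigma^2)+10^{-4}/\lambda$. Combine this with (4) and $-\ln(1-t)\ge t+t^2/2$. ∎

## III. The Functional for Anchored Inputs

Partition the possible cores into finitely many classes $v$. Let $w_f(v)$ be the probability that $f$ is visible with a core in class $v$. Let $H_f$ be the entropy of the probability vector $(\epsilon_f,(w_f(v))_v)$. Define

$$\Omega_v=\sum_f\omega_fw_f(v),\qquad\nu_k=\sum_f\omega_f\,\mathbb E[\text{number of runs of length }k\text{ in the core of }f],$$

$$m_k=\mathbb E\,\mathsf p_A(k),\qquad Q_k=\nu_k+m_k.$$

Here $\nu_0=0$, and a vanished filler has no core runs. Both $\Omega$ and $m$ are probability vectors. For a parameter $0<\eta<1$, put

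$$J_1=H(\Omega)-\sum_f\omega_fH_f,\qquad J_2=\sum_{k\ge1}\nu_k\ln\frac{Q_k}{\nu_k},\qquad J_3=\mathbb E\ln\frac{\mathsf p_A(K)}{Q_K}+\Pr[K=0]\ln\eta .$$

These are finite, since $0\le J_2\le\sum_km_k=1$ and $|\ln Q_k|=O(1+k^2)$.

### A. Decomposition

**Lemma 4.** We have $I(X;Y)\ge H(B)-H(B,T\mid Y)+I(\Pi;T\mid B)$.

*Proof.* The input $X$ is a function of $\Pi$, and $Y$ depends on $(B,\Pi)$ only through $X$. Also $Y$ is a function of $T$. Hence

$$I(X;Y)=H(Y)-H(Y\mid B,\Pi)\ge H(Y)-H(T\mid B,\Pi)=H(Y)-H(T\mid B)+I(\Pi;T\mid B).$$

Now use $H(B)+H(T\mid B)=H(Y)+H(B,T\mid Y)$. All these entropies are finite, because $B$, $T$, and $Y$ can be written as words of finite mean length over a finite alphabet. ∎

### B. A backward channel

**Lemma 5.** We have $H(B)-H(B,T\mid Y)\ge N'\big[J_1-J_2+J_3+\tau\ln(1-\eta)\big]-O(1)$.

*Proof.* We describe a random procedure that guesses $(B,T)$ from $Y$. Inconsistent guesses are discarded. The probability $q(B,T\mid Y)$ of a guess is then a subprobability law, so $H(B,T\mid Y)\le-\mathbb E\ln q$.

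*Step 1: empty clusters.* Write $Y^+$ as the symbols of $Y$ with a bar between successive entries. The word $Y$ has $|Y|+1$ gaps, and it determines the parity of the number of bars in every gap except the last. Guess the last parity uniformly. In each gap, independently, add $j$ pairs of bars with probability $(1-\eta)\eta^j$. The true number of added pairs is at most the number $n_0$ of zero entries of $Y^+$. The correct list is thus obtained with probability at least

$$\tfrac12(1-\eta)^{|Y|+1}\eta^{n_0}.$$

*Step 2: anchors.* Treat the entries $k$ of $Y^+$ independently. Declare the entry a core run with probability $\nu_k/Q_k$. Declare it a cluster with values $z_1,\dots,z_j$ and vanished fillers $f_1,\dots,f_{j-1}$ with probability

$$(1-\epsilon)\prod_{i=1}^j\Pr[Z=z_i]\prod_{i=1}^{j-1}\pi_{f_i}\epsilon_{f_i}\cdot\frac{\mathsf p_{z_1+\dots+z_j}(k)}{Q_k}.$$

The cluster probabilities sum to $m_k/Q_k$, so the total is one.

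*Step 3: visible fillers.* The entries between two successive clusters determine a core, possibly empty. If its class is $v$, guess the filler $f$ with probability $\omega_fw_f(v)/\Omega_v$.

*Step 4: averaging.* Divide the probability of the correct guess by the prior probability of $B$. The factors $\Pr[Z=z_i]$ and $\pi_f$ cancel. All but one of the factors $1-\epsilon$ cancel against $\omega_f/\pi_f$, since there is one more cluster than there are visible fillers. Up to $O(1)$, the logarithm of the quotient is at least $|Y|\ln(1-\eta)$ plus the following terms:

- $\ln\epsilon_f$ for each vanished filler, and $\ln(w_f(v)/\Omega_v)$ for each visible filler;
- $\ln(\nu_k/Q_k)$ for each core run of length $k$;
- $\ln(\mathsf p_A(K)/Q_K)+\mathbf 1\{K=0\}\ln\eta$ for each cluster.

The expected number of fillers $f$ is $N'\omega_f+O(1)$. Up to $O(1)$, the first two items therefore contribute $N'J_1$ and $-N'J_2$. By (2), the third contributes $N'J_3$. Finally, $\mathbb E|Y|=N'\tau+O(1)$. ∎

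### C. The bound

**Theorem 1.** For every anchored input, every finite partition of the cores, and all $d,\eta\in(0,1)$,

$$\frac{C(d)\ln2}{\bar d}\ge\frac{J_1-J_2+J_3+\Delta(d)}\tau+\ln(1-\eta),\tag{6}$$

where $\Delta(d)=\liminf_{N\to\infty}I(\Pi;T\mid B)/N'\ge0$. On the right-hand side, only $\Delta(d)$ depends on $d$.

*Proof.* Insert Lemma 5 into Lemma 4, divide by $N'$, and apply Lemma 1. ∎

## IV. An Explicit Input and Its Evaluation

### A. The input

We use seven fillers.

- $\varnothing$ is open and has duration $0$. Its allowance is $0$.
- $S$ is closed and equals $1$ for duration $2$. Its allowance is $0$.
- $D$ is open and equals $1$ for duration $2$, then $0$ for duration $2$. Its allowance is $0.2$.
- The *bursts* $G_x^{\rm c}$ (closed) and $G_x^{\rm o}$ (open), for $x\in\{4,8\}$, equal $1/2$ for duration $2x$. Their allowance is $1$.

The weights $\omega_f$ for $f\ne\varnothing$ are the exact decimals in Table I, and $\omega_\varnothing$ is determined by $\sum_f\omega_f(1-\epsilon_f)=1$. We take $\pi$ proportional to $\omega$, which gives $1/(1-\epsilon)=\sum_f\omega_f\approx1.03336$.

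Let $\Pr[Z=6j]=\theta(1-\theta)^{j-1}$ for $j\ge1$, where $\theta=1/(2(1-\epsilon))$. A geometric sum of geometric variables is geometric, so

$$\Pr[A=6j]=2^{-j},\qquad m_k=\sum_{j\ge1}2^{-j}\mathsf p_{6j}(k),\qquad\tau=14.078.\tag{7}$$

We set $\eta=10^{-4}$. Cores with zero, one, and two runs form three classes. Cores with at least three runs are classified by the parity of the number of runs and by length: at most $8$, from $9$ to $11$, from $12$ to $14$, and at least $15$. The number of runs is odd for closed fillers and even for open ones.

Tabulated values and values marked $\approx$ are accurate to one unit in the last digit. They come from direct evaluation of the stated formulas, without interval-arithmetic software. Numerical inequalities are rounded in the safe direction.

### B. The fillers

Let $e_k(x)=\mathbb E(\mathrm{Poi}(x)-k+1)^+=x-k+1+\sum_{j<k-1}(k-1-j)\mathsf p_x(j)$.

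**Lemma 6 (Bursts).** Consider a burst of duration $2x$.

1. Each possible core of length $k\ge1$ has probability $e^{-x}e_k(x)$.
2. A closed burst vanishes with probability $\mathsf p_x(0)$, and its core has one run with probability $\mathsf p_x(1)+\mathsf p_x(2)$. The core of an open burst is empty with probability $\mathsf p_x(0)+\mathsf p_x(1)$, and has two runs with probability $\mathsf p_x(2)+\mathsf p_x(3)$.
3. The expected number of core runs of length $k$ is $2^{-k-1}[e_k(2x)\pm\mathsf p_{2x}(k)]$, with $+$ for closed bursts and $-$ for open ones.

*Proof.* The output consists of $n=\mathrm{Poi}(2x)$ fair bits.

*Part 1.* There are $i+1$ pairs of spills with sum $i$. The probability is therefore $\sum_i(i+1)2^{-k-i}\mathsf p_{2x}(k+i)=e^{-x}e_k(x)$.

*Part 2.* Put a $0$ in front of the output. The number of symbol changes is then $\mathrm{Poi}(x)$. Appending $b_f$ rounds this number up to the parity of $b_f$. If the result is zero, the burst vanishes. Otherwise the result is one more than the number of core runs.

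*Part 3.* For $n>k$, each of the $n-k+1$ intervals of length $k$ is a core run with probability $2^{-k-1}$. For $n=k$, the whole word is a core run with probability $2^{-k}$ in the closed case and $0$ in the open case. ∎

For $k\ge3$, the number of cores of length $k$ with at least three runs is $2^{k-2}-1$ for a closed burst and $2^{k-2}-k+1$ for an open one. The filler $S$ vanishes with probability $e^{-2}$. The core of $D$ has two runs with probability $(1-e^{-2})^2$ and is empty otherwise. Together with Lemma 6, this gives Table I.

**Table I. Weights and class probabilities.** The four length columns refer to cores with at least three runs.

| Closed | $\omega_f$ | vanishes | 1 run | ≤8 | 9–11 | 12–14 | ≥15 | $H_f$ |
|---|---|---|---|---|---|---|---|---|
| $S$ | .235 | .13534 | .86466 | 0 | 0 | 0 | 0 | .39640 |
| $G_4^{\rm c}$ | .085 | .01832 | .21979 | .53440 | .17416 | .04600 | .00733 | 1.22321 |
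| $G_8^{\rm c}$ | .012 | .00034 | .01342 | .09210 | .18125 | .26282 | .45008 | 1.30024 |
| $\Omega$ | | | .22204 | .04653 | .01698 | .00706 | .00602 | |

| Open | $\omega_f$ | empty | 2 runs | ≤8 | 9–11 | 12–14 | ≥15 | $H_f$ |
|---|---|---|---|---|---|---|---|---|
| $\varnothing$ | .52436 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $D$ | .095 | .25235 | .74765 | 0 | 0 | 0 | 0 | .56491 |
| $G_4^{\rm o}$ | .070 | .09158 | .34189 | .34616 | .16737 | .04567 | .00733 | 1.42924 |
| $G_8^{\rm o}$ | .012 | .00302 | .03936 | .07110 | .17544 | .26126 | .44982 | 1.34820 |
| $\Omega$ | | .55478 | .09543 | .02508 | .01382 | .00633 | .00591 | |

The fillers $S$ and $D$ have on average $\mathsf p_2(k)$ and $2(1-e^{-2})\mathsf p_2(k)$ core runs of length $k$. Hence, for $k\ge1$,

$$\nu_k=\big[0.235+0.19(1-e^{-2})\big]\mathsf p_2(k)+2^{-k-1}\big[0.155e_k(8)+0.015\mathsf p_8(k)+0.024e_k(16)\big].\tag{8}$$

Since $e_k(x)\le x$, we have $\nu_k\le2^{-k}$ for $k\ge22$. Table II lists (7) and (8) for smaller $k$.

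**Proposition 1.** For this input, $J_1\ge0.9942$ and $J_2\le0.1994$.

*Proof.* The probabilities of Table I give $H(\Omega)\approx1.37694$ and $\sum_f\omega_fH_f\approx0.38262$. The terms of $J_2$ with $k\le21$ have sum $\approx0.19928$. The function $\nu\ln(1+m/\nu)$ increases in both arguments, so the remaining terms sum to at most $\sum_{k\ge22}2^{-k}\ln(1+2^k)<10^{-5}$. ∎

### C. The clusters

Given the survivors of the opposite symbol in its filler, a spill is Poisson with some mean $\Lambda$. For each of our fillers, the law of $\Lambda$ is the same on both sides.

- For $\varnothing$ and $S$, we have $\Lambda=0$.
- For $D$, we have $\Lambda=2$ with probability $e^{-2}$ and $\Lambda=0$ otherwise.
- For a burst, $\Lambda=\min(E,x)$ with $E$ exponential of mean one. A closed burst is visible exactly when $E<x$.

Let $\xi=\Lambda-s_f$ for a filler conditioned to be visible. Its law is given by

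$$\begin{aligned}\mathbb E\psi(\xi)={}&\big[\omega_\varnothing+0.235(1-e^{-2})\big]\psi(0)+0.095\big[(1-e^{-2})\psi(-0.2)+e^{-2}\psi(1.8)\big]\\&+0.155\int_0^4\psi(t-1)e^{-t}dt+0.024\int_0^8\psi(t-1)e^{-t}dt\\&+0.07e^{-4}\psi(3)+0.012e^{-8}\psi(7).\end{aligned}\tag{9}$$

Thus $\xi\ge-1$, and

$$\mathbb E\xi\approx-0.00083,\qquad\mathbb E\xi^2\approx0.18689,\qquad\mathbb Ee^{-\xi}\approx1.07330.\tag{10}$$

A vanished burst adds $\mathrm{Poi}(x)$ symbols to its cluster and shortens the adjacent anchors by $2$ in total. A vanished $S$ does neither. Let $\iota$ be the sum of $x-2$ over the vanished bursts of the typical cluster. Then

$$K=\mathrm{Poi}(A+\zeta+\iota),\qquad\zeta=\xi+\xi',$$

where $\xi$ and $\xi'$ are independent with law (9), and independent of $(A,\iota)$. Also $\iota\ge0$, and $\iota>0$ implies $A\ge12$. Since $\iota$ is a geometric sum,

$$\begin{aligned}\Pr[\iota>0]&\le0.085e^{-4}+0.012e^{-8}<0.0016,\\\mathbb E\iota&=0.17e^{-4}+0.072e^{-8}\approx0.00314,\\\mathbb E\iota^2&=0.34e^{-4}+0.432e^{-8}+2(\mathbb E\iota)^2<0.0064.\end{aligned}\tag{11}$$

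Let $m'$ be the law of $K'=\mathrm{Poi}(A+\zeta)$. Then

$$\sum_km'_kz^k=\big(\mathbb Ee^{\xi(z-1)}\big)^2\sum_km_kz^k,$$

so each $m'_k$ is a convolution with $k+1$ terms. By (9), the first coefficients of the squared factor are approximately

$$1.15196,\ -0.29610,\ 0.16095,\ -0.03639,\ 0.01897,\ -0.00146,\ 0.00171,\ 0.00013,\ 0.00016,\ 0.00004,\ 0.00002.$$

Finally, put

$$\beta=6+\ln2,\qquad\gamma_k=\frac{6^k}{\beta^{k+1}},\qquad\varphi_k=\ln\frac{\gamma_k}{Q_k}+\mathbf 1\{k=0\}\ln\eta .$$

**Table II. Run statistics.**

| $k$ | $\nu_k$ | $m_k$ | $m'_k$ | $\varphi_k$ |
|---|---|---|---|---|
| 0 | 0 | .001241 | .001429 | −4.4195 |
| 1 | .514085 | .007455 | .008220 | −1.3594 |
| 2 | .288727 | .022420 | .023819 | −.9522 |
| 3 | .151234 | .045062 | .046426 | −.6009 |
| 4 | .070103 | .068262 | .068653 | −.3605 |
| 5 | .028763 | .083527 | .082584 | −.2610 |
| 6 | .010706 | .086772 | .084990 | −.2289 |
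| 7 | .003741 | .079992 | .078250 | −.1862 |
| 8 | .001273 | .068536 | .067460 | −.1137 |
| 9 | .000435 | .057318 | .057018 | −.0334 |
| 10 | .000152 | .048776 | .048986 | .0231 |
| 11 | .000055 | .043013 | .043389 | .0413 |
| 12 | .000020 | .039005 | .039317 | .0306 |
| 13 | .000008 | .035698 | .035874 | .0101 |
| 14 | .000003 | .032507 | .032577 | −.0054 |
| 15 | .000001 | .029309 | .029334 | −.0111 |
| 16 | .000000 | .026218 | .026242 | −.0090 |
| 17 | .000000 | .023378 | .023416 | −.0036 |
| 18 | .000000 | .020862 | .020912 | .0009 |
| 19 | .000000 | .018664 | .018717 | .0029 |
| 20 | .000000 | .016736 | .016784 | .0026 |
| 21 | .000000 | .015024 | .015064 | .0012 |

**Proposition 2.** For this input, $J_3\ge0.4791$.

*Proof.* We bound the three terms of

$$J_3=\mathbb E\ln\mathsf p_A(K)-\mathbb E\ln\gamma_K+\mathbb E\varphi_K.$$

*Step 1: the Poisson term.* Apply Lemma 2 with $a=A$ and $y=\zeta+\iota$. The function $\chi$ is decreasing, so $\chi(y)\le\chi(\zeta)$. By (10), $\mathbb E\chi(\zeta)<-0.03$ and $\mathbb E\zeta<0$. Since $\zeta$ is independent of $(A,\iota)$, the terms containing $\chi(\zeta)$, $\mathsf h'(A)\zeta$, and $\zeta\iota$ make nonnegative contributions. Dropping them gives

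$$\mathbb E\ln\mathsf p_A(K)\ge-\mathbb E\mathsf h(A)-\frac{\mathbb E\zeta^2}2\,\mathbb E\frac1{A+1/2}-\frac{\mathbb E\iota}{12}-\frac{\mathbb E\iota^2}{25}.$$

We have $\mathsf h(6)<2.29931$ and $\sum_j2^{-j}\ln j<0.50784$. By (5),

$$\mathbb E\mathsf h(A)\le\frac{2.29931}2+\frac{\ln(12\pi e)}4+\frac{0.50784}2-\frac{\ln2-1/2}{72}+\frac{10^{-4}}2<2.5584.$$

Moreover, $\mathbb E\zeta^2/2<0.18691$ and $\mathbb E[1/(A+1/2)]<0.10802$. With (11),

$$\mathbb E\ln\mathsf p_A(K)\ge-2.5584-0.0202-0.0006=-2.5792.$$

*Step 2: the geometric term.* We have $\mathbb EK=12+2\mathbb E\xi+\mathbb E\iota>12$. Hence

$$-\mathbb E\ln\gamma_K\ge\ln\beta+12\ln(\beta/6)>3.2129.$$

*Step 3: the remainder.* For $k\ge1$, Poisson summation applied to $t\mapsto(6t)^ke^{-\beta t}\mathbf 1\{t>0\}/k!$ gives

$$m_k=\sum_{l\in\mathbb Z}\frac{6^k}{(\beta+2\pi il)^{k+1}}.$$

For $k\ge22$ it follows that

$$\Big|\frac{m_k}{\gamma_k}-1\Big|\le2\sum_{l\ge1}\Big(1+\frac{4\pi^2l^2}{\beta^2}\Big)^{-23/2}<0.00141,\qquad\frac{\nu_k}{\gamma_k}\le\beta\Big(\frac\beta{12}\Big)^{22}<0.00002.$$

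Thus $|\varphi_k|<0.0015$ for $k\ge22$. The values in Table II give $\sum_{k\le21}m'_k\varphi_k>-0.1543$ and $\Pr[K'\ge22]<0.131$. Therefore $\mathbb E\varphi_{K'}>-0.1545$.

Couple $K$ and $K'$ so that $K=K'+\mathrm{Poi}(\iota)$. Table II and the tail bound show that $\varphi_j\ge\varphi_k-0.06$ whenever $j\ge k$. Hence

$$\mathbb E\varphi_K\ge\mathbb E\varphi_{K'}-0.06\Pr[\iota>0]>-0.1546.$$

The three steps give $J_3\ge-2.5792+3.2129-0.1546=0.4791$. ∎

### D. The gain at a fixed deletion probability

**Proposition 3.** For this input and $0.8\le d<1$, we have $\Delta(d)\ge0.684\,\bar d+0.314\,\bar d^{\,2}$.

*Proof.* *Step 1: cells.* Condition on $B$. A *cell* is an anchor or a filler, together with a symbol whose expected number $a$ of survivors there is positive. For our input, $a\ge2$. The numbers $n$ of points of $\Pi$ in the cells are independent $\mathrm{Poi}(a/\bar d)$ variables. By independence, $I(\Pi;T)$ is at least the sum of $I(n;T)$ over the cells.

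Write $n=n_{\rm s}+n_{\rm d}$ for the numbers of surviving and deleted points. The variable $n_{\rm d}$ has variance $ad/\bar d$ and is independent of $(n_{\rm s},T)$. Suppose that $n_{\rm s}$ can be estimated from $T$ with mean square error at most $a(1-\rho)$, where $0\le\rho\le1$. Then $n$ can be estimated with error at most $(a/\bar d)(1-\bar d\rho)$. Since $a/\bar d\ge10$, Lemma 3 gives

$$I(n;T)\ge\frac{\bar d\rho}2+\frac{\bar d^{\,2}\rho^2}4-\frac{0.15\,\bar d}a.\tag{12}$$

*Step 2: filler cells.* Let $M$ be the number of occurrences of the cell's symbol in the core, with $M=0$ if the filler vanishes. It is determined by $T$. Given the survivors of the other symbol, $M$ counts the cell's survivors in a fixed interval, so it is Poisson with some mean $\Gamma$. Thus $\operatorname{Cov}(n_{\rm s},M)=\mathbb E\Gamma$ and $\operatorname{Var}M=\mathbb E\Gamma+\operatorname{Var}\Gamma$. Linear estimation from $M$ achieves

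$$\rho=\frac{(\mathbb E\Gamma)^2}{a(\mathbb E\Gamma+\operatorname{Var}\Gamma)}.$$

There are four cases.

- For the symbol $1$ in a closed filler, $\Gamma=a$ and $\rho=1$.
- For either symbol in $D$, $\Gamma$ is twice a Bernoulli$(1-e^{-2})$ variable, and $\rho>0.680$.
- For either symbol in an open burst, $\Gamma=x-\min(E,x)$ has mean $x-1+e^{-x}$ and variance $1-2xe^{-x}-e^{-2x}$. Hence $\rho>0.588$ for $x=4$ and $\rho>0.766$ for $x=8$.
- For the symbol $0$ in a closed burst, $\Gamma$ is the distance between the first and last points of a unit-rate Poisson process on $[0,x]$, or zero if there are none. Its mean is $x-2+(x+2)e^{-x}$ and its second moment is $x^2-4x+6-(2x+6)e^{-x}$. Hence $\rho>0.327$ for $x=4$ and $\rho>0.566$ for $x=8$.

With the weights $\omega_f$, these values of $\rho$ sum to more than $0.5964$ per cluster.

*Step 3: anchor cells.* Condition also on the set of vanished fillers, which is determined by $T$. Let $\Sigma$ be the conditional variance of the entry $K$ of a cluster. The survivors of an anchor of duration $a$ form an independent $\mathrm{Poi}(a)$ summand of $K$. Linear estimation therefore has error $a(1-a/\Sigma)$, and we may take $\rho=\mathbb E[a/\Sigma\mid B]$.

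Let $V,V'$ be the conditional variances of the two spills, and let $s,s'$ be the corresponding allowances. Let $x^*$ be the sum of $x$ over the vanished bursts of the cluster. Then

$$\Sigma=\sum_{\text{anchors}}a+V+V'+x^*=A+\iota+(V-s)+(V'-s').$$

For a given visible filler, $V=\mathbb E\Lambda+\operatorname{Var}\Lambda$. This is zero for $\varnothing$ and $S$, exceeds $0.73$ for $D$, and exceeds $1.6$ for each burst. Hence $\Sigma\ge A$ always, and $\Sigma\ge A+1/2$ if $V+V'>0$. By (9) and (10),

$$\mathbb EV\le\mathbb Es+\mathbb E\xi+\mathbb E\xi^2<0.3826.$$

Also $\mathbb Ex^*=0.34e^{-4}+0.096e^{-8}<0.0063$. Since $V$ and $V'$ are independent of $A$, the typical cluster satisfies

$$\mathbb E\sum_{\text{anchors}}\frac a\Sigma\ge1-2(0.3826)(0.10802)-\frac{0.0063}{12}>0.9168.$$

*Step 4: summation.* Average over $B$ and use (2). The following quantities are limits of expectations divided by $N'$.

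By Steps 2 and 3, the sum of $\rho$ exceeds $1.513$. The number of cells is $\sum_f\omega_f+0.235+0.19+0.358<1.817$. By the Cauchy–Schwarz inequality, the sum of $\rho^2$ is at least $1.513^2/1.817>1.259$.

An anchor has $a\ge2Z/3$, and $\mathbb E[1/Z]=\theta\ln(1/\theta)/(6(1-\theta))<0.1177$. The anchors thus contribute less than $0.183$ to the sum of $1/a$. The fillers contribute $0.296$. Summing (12) gives

$$\Delta(d)\ge(0.7565-0.15\cdot0.479)\,\bar d+\frac{1.259}4\,\bar d^{\,2},$$

which implies the claim. ∎

## V. Numerical Results

**Theorem 2.** For every $0<d<1$,

$$C(d)\ge0.1304\,(1-d).$$

For $0.8\le d<1$,

$$C(d)\ge0.1304\,(1-d)+0.07\,(1-d)^2+0.032\,(1-d)^3.$$

*Proof.* Apply Theorem 1 to the input of Section IV. Propositions 1 and 2 give $J_1-J_2+J_3\ge1.2739$, and

$$\frac1{\ln2}\Big[\frac{1.2739}{14.078}+\ln(1-10^{-4})\Big]>0.1304.$$

Since $\Delta(d)\ge0$, the first claim follows. For the second, use Proposition 3 and $\tau\ln2<9.759$. ∎

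**Table III. Lower bounds on $C(d)$ in bits, rounded down.** The column for [8] is as tabulated in [11]. A dash means that Table 3 of [5] has no entry.

| $d$ | Rubinstein–Con [8] | Papailiopoulos [5] | Khodaiemehr–Feng–Duman [11] | Theorem 2 |
|---|---|---|---|---|
| 0.80 | 0.02837 | 0.02884 | 0.02901 | **0.02913** |
| 0.85 | 0.01953 | — | 0.02070 | **0.02124** |
| 0.90 | 0.01237 | 0.01292 | 0.01322 | **0.01377** |
| 0.95 | 0.00610 | — | 0.00634 | **0.00669** |

The relative gain over [11] grows from $0.4\%$ at $d=0.8$ to more than $5\%$ at $d=0.95$. The coefficient $0.1304$ is about $6.8\%$ larger than $0.1221$. The bounds that [12] derives from the Poisson rates of [7] and [8] are at most $0.1221\ln(1/d)$, which lies below the second bound of Theorem 2 throughout $[0.8,1)$.

By [12, Corollary 6], the capacity of the Poisson repeat channel with mean $\lambda$, divided by $\lambda$, has the same limit as $\lambda\to0$ as $C(d)/(1-d)$ has as $d\to1$. That limit is therefore also at least $0.1304$.

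## VI. Discussion and Open Problems

### A. Tighter functionals

Lemma 4 discards the uncertainty about the parse that remains when both input and output are known. Terms of this kind are partly recovered for independent run lengths in [5] and [9]–[11]. In addition, the backward channel of Lemma 5 classifies each run without using its neighbours. It is open how much either refinement would add. We do not claim that the fillers or their weights are optimal.

### B. Smaller deletion probabilities

For $d\le0.75$, Theorem 2 is weaker than the known bounds. Our waveform does not depend on $d$. At a fixed $d$ one could instead use deterministic anchors and specified binary words as fillers. Whether this improves on [5] at intermediate $d$ is open.

## VII. Conclusion

We derived an achievable rate for inputs that alternate long runs with fillers, using an alignment of the long runs only. An explicit input with random bursts among its fillers gives $C(d)\ge0.1304(1-d)$ for all $d$. For $d\ge0.8$, the information in the transmitted symbol counts adds a further term, and the resulting bound exceeds the four values of [11] in that range.
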